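# On the Number of Integrators Needed for Singularity-Free Tracking Control of $(x,u)$-Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $(x,u)$-flat systems, linear tracking error dynamics can be achieved locally by a static control law, but this law can be singular at points where the system is regular. We ask how many controller states are needed to impose stable, linear, time-invariant and possibly coupled error dynamics near all references in a given compact set. We work under a constant rank assumption. For two inputs, no state is needed if the number of linearizing prolongations is even, and one suffices if it is odd. This one state cannot be avoided in general. For $m$ inputs, at most $m(m-1)/2$ states are needed, whatever the dimension of the system, and this bound is sharp.

## 1. Introduction

Flatness, introduced by Fliess, Lévine, Martin and Rouchon, reduces the design of tracking controls to a linear problem, see e.g. Fliess et al. (1995, 1999). A smooth system
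$$\dot x=f(x,u)\tag{1}$$
with $n$ states and $m$ inputs is $(x,u)$-flat if there is an $m$-tuple $y=\varphi(x,u)$ which parameterizes its trajectories freely,
$$x=F_x(y_{[R-1]}),\qquad u=F_u(y_{[R]}).\tag{2}$$
Here $y_{[R]}$ collects the time derivatives of $y$ up to the orders $R=(r_1,\dots,r_m)$.

Two designs lead to linear time-invariant dynamics for the error $e=y-y^d$ with respect to a reference $y^d$. The first uses a dynamic feedback with $r_1+\dots+r_m-n$ states. For two inputs we denote this number by $d$. Gstöttner et al. (2019) showed that the feedback can then be realized by $d$ prolongations of one suitably chosen control. Extensions to more inputs are given in Hartl et al. (2026).

The second design uses quasi-static feedback and needs no controller state, see Delaleau and Rudolph (1998) and Kolar et al. (2017). It yields a static law $u=\alpha(x,y^d_{[R]})$, as proved for two inputs in Gstöttner et al. (2019) and for all $m$ in Gstöttner et al. (2024). These results hold near generic points, and the laws can have singularities which (2) does not have. For the planar VTOL aircraft, each of the two laws of Gstöttner et al. (2019) becomes singular during every looping. For a class of mechanical systems, Hartl et al. (2023) determined which lengths of the integrator chains can be regular at equilibria, see also Hartl (2026).

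In the present contribution we ask how many integrators can be removed *without* creating singularities. We fix a compact set of values of $y^d_{[R]}$ in a domain where certain ranks are constant, and we allow the components of the error to be coupled. We obtain the following answers.

- For two inputs and even $d$, a single static law suffices. For odd $d$, one state suffices, and it is necessary for sets of references which are omnidirectional in the sense of Section 4.3.
- For $m$ inputs, at most $m(m-1)/2$ states are needed, and all eigenvalues can be assigned. The bound is attained for every $m\ge2$.
- For a class of three-input systems which includes quadrotor models without yaw, the minimal number for omnidirectional sets is $0,1,2,2$, according to the length of an integrator chain modulo four.

The results are local in the tracking error and uniform over the compact set. The controller state may need several coordinate charts, but not in the two-input case with an orientable state manifold.

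Other approaches modify the problem. Martin et al. (2004) measure the error in a moving frame, and Kaminski et al. (2017) treat singularities of (2) itself by changing the flat output. We keep both the flat output and the error $y-y^d$.

Sections 2 and 3 contain the notation and a rank criterion. The main results are in Section 4, and Section 5 gives an explicit law for the VTOL aircraft.

## 2. Notation

Subscripts on $y,u,e,\varphi$ denote time derivatives. For a multi-index $K=(k_1,\dots,k_m)$ we write $y_K=(y^1_{k_1},\dots,y^m_{k_m})$ and $\#K=\sum_j k_j$. The tuple $y_{[K]}$ consists of all $y^j_\beta$ with $0\le\beta\le k_j$. Integers are added to multi-indices componentwise.

We identify $\mathrm dy^j_\beta$ with the polynomial row vector which has $s^\beta$ in position $j$ and zeros elsewhere. Covectors at different points thus belong to one vector space $\mathbb R[s]^{1\times m}$. The $j$-th row of a matrix $C$ is $C^j$.

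## 3. Preliminaries

Let $\mathcal O$ be an open set of values $p=y_{[R]}$ on which (2) is valid. That is, $F_x,F_u$ and their time derivatives are smooth and locally inverse to $\varphi$ and its time derivatives. In particular, $\{\mathrm dy_\beta\}$ and $\{\mathrm dx,\mathrm du_\beta\}$ are two bases of the same space.

Let $K$ be the multi-index of relative degrees, so that $\varphi_{[K-1]}$ depends only on $x$ and $\varphi_K$ only on $(x,u)$. Put
$$P=\operatorname{span}\{\mathrm dF_x\},\qquad Y_i=\operatorname{span}\{\mathrm dy_{[K+i]}\}.$$
Then $\dim P=n$ and $Y_{-1}\subset P$. For $i\ge0$ we collect the leading coefficients of the elements of $P\cap Y_i$ in
$$G_i(p)=\{\ell\in\mathbb R^{1\times m}:\ \ell\,\mathrm dy_{K+i}\in P(p)+Y_{i-1}\}.$$
Since $G_i\cong(P\cap Y_i)/(P\cap Y_{i-1})$, we have
$$\sum_{i\ge0}\dim G_i=n-\#K.\tag{3}$$

We call $\mathcal O$ *regular* if all $\dim G_i$ are constant on $\mathcal O$. Equivalently, the Jacobian matrices of $(\varphi_K,\dots,\varphi_{K+i})$ with respect to $(u,\dots,u_i)$ have constant rank. Such ranks are classical invariants, see Di Benedetto et al. (1989).

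**Lemma 1.** *At every point, $G_i\subset G_0=\{\ell:\ell\,\partial_u\varphi_K=0\}$. If $\mathcal O$ is regular, then $G_0\supset G_1\supset G_2\supset\cdots$.*

**Proof.** Both $P$ and $Y_{i-1}$ lie in $\operatorname{span}\{\mathrm dx,\mathrm du,\dots,\mathrm du_{i-1}\}$. Modulo this space, $\mathrm dy_{K+i}=\partial_u\varphi_K\,\mathrm du_i$. Hence every $\ell\in G_i$ annihilates $\partial_u\varphi_K$, and for $i=0$ the converse holds as well.

Now let $\mathcal O$ be regular and $\ell\in G_{i+1}(p)$. Choose a smooth local section $\omega$ of $P\cap Y_{i+1}$ with leading coefficient $\ell$ at $p$. Repeated use of
$$a\,\mathrm dy^j_\beta=\tfrac{\mathrm d}{\mathrm dt}\big(a\,\mathrm dy^j_{\beta-1}\big)-\dot a\,\mathrm dy^j_{\beta-1}$$
gives $\omega=\dot\eta+\rho$, where $\rho\in\operatorname{span}\{\mathrm dy\}$ and $\eta\in Y_i$ has the same leading coefficient as $\omega$. Because $y=\varphi(x,u)$, we get $\dot\eta\in\operatorname{span}\{\mathrm dx,\mathrm du\}$.

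Expand $\eta$ in the basis $\{\mathrm dx,\mathrm du_\beta\}$. If $\mathrm du_\beta$ were the highest input differential occurring in $\eta$, then $\mathrm du_{\beta+1}$ would occur in $\dot\eta$. Thus $\eta\in P$ and $\ell\in G_i(p)$. $\square$

For two inputs, regularity follows from a single rank condition.

**Lemma 2.** *Let $m=2$ and $\operatorname{rank}\partial_u\varphi_K=1$ on $\mathcal O$. Then $\mathcal O$ is regular. With $d=n-\#K$, the spaces $G_0=\dots=G_{d-1}$ are lines and $G_d=0$.*

**Proof.** The first part of Lemma 1 gives $\dim(P\cap Y_i)\le\#K+\min(i+1,d)$. On the open dense set where these dimensions are locally constant, equality follows from the second part and (3). The dimension of an intersection is upper semicontinuous, so equality holds everywhere. $\square$

By Gstöttner et al. (2019), $n-\#K=\#R-n$, so this $d$ is the number of prolongations from Section 1.

Fix a compact set $\mathcal S\subset\mathcal O$. We consider controllers
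$$u=\alpha(x,z,p),\qquad \dot z=g(x,z,p),\qquad p=y^d_{[R]},\tag{4}$$
with $\nu=\dim z$ states. We allow $z$ to take values in a vector bundle of rank $\nu$ over a neighborhood of $\mathcal S$, and read (4) in local frames.

**Definition 3.** Let $A\in\mathbb R^{N\times N}$ and $C\in\mathbb R^{m\times N}$ be constant, with $N=n+\nu$. The controller (4) is *singularity-free on $\mathcal S$ with error dynamics $(A,C)$* if the following holds on a neighborhood of $\{(F_x(p),0,p):p\in\mathcal S\}$.

1. The maps $\alpha,g$ are smooth, with $\alpha(F_x(p),0,p)=F_u(p)$ and $g(F_x(p),0,p)=0$.
2. A smooth state transformation $\xi=\psi(x,z,p)$ with $\psi(F_x(p),0,p)=0$ brings the closed loop, for every reference, into the form
$$\dot\xi=A\xi,\qquad e=C\xi.\tag{5}$$

If $A$ is Hurwitz and $p(t)$ stays in $\mathcal S$, then solutions with a sufficiently small initial error remain in this neighborhood and converge exponentially to the reference.

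To a pair $(A,C)$ we associate the linear map
$$\pi:\mathbb R[s]^{1\times m}\to\mathbb R^{1\times N},\qquad \pi(\mathrm dy^j_\beta)=C^jA^\beta .$$
The next lemma is the counterpart, for coupled error dynamics, of the rank conditions for integrator chains in Kolar et al. (2017) and Gstöttner et al. (2024).

**Lemma 4.** *A singularity-free controller on $\mathcal S$ with error dynamics $(A,C)$ exists if and only if $\pi$ is injective on $P(p)$ for all $p\in\mathcal S$.*

**Proof.** Along (5) we have $e_{[R]}=T\xi$, where $T$ has the rows $C^jA^\beta$. The rows of $M(p)=\partial_{y_{[R]}}F_x(p)\,T$ are the $\pi(\mathrm dF_x^i)$. The condition therefore means $\operatorname{rank}M=n$ on $\mathcal S$.

If a controller exists, then (2) gives $x=F_x(p+T\psi(x,z,p))$ near the reference. Differentiation with respect to $x$ at the reference yields $I=M\,\partial_x\psi$.

Conversely, let $M$ have rank $n$ on $\mathcal S$, and hence near $\mathcal S$. Then $\ker M$ is a vector bundle of rank $\nu$. Let $\Pi(p)$ be the orthogonal projection onto it. The map
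$$(\xi,p)\mapsto(x,z,p)=\big(F_x(p+T\xi),\ \Pi(p)\xi,\ p\big)\tag{6}$$
is injective on the compact set $\{0\}\times\mathcal S$ and a local diffeomorphism at each of its points. It is thus a diffeomorphism on a neighborhood of this set. With its inverse $\xi=\psi(x,z,p)$, put
$$u=F_u(p+T\psi),\qquad \dot z=(\dot\Pi+\Pi A)\psi .$$
Here $\dot\Pi$ is a function of $p$, since $\Pi$ depends only on $y^d_{[R-1]}$.

For every small solution of (5), the parameterization (2) applied to $y^d+C\xi$ shows that (6) solves the closed loop, with error $C\xi$. By uniqueness, all nearby solutions arise in this way. $\square$

If $\nu=1$ and the state manifold is orientable, then $\ker M$ is an orientable line bundle, so $z$ is a globally defined scalar.

Lemma 4 also explains the known singularities. In the two-input law of Gstöttner et al. (2019), $e^1$ obeys an equation of order $k_1$. Wherever $G_0=\operatorname{span}\{(1,0)\}$, the space $P$ contains $\mathrm dy^1,\dots,\mathrm dy^1_{k_1}$, and $\pi$ cannot be injective.

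## 4. Main results

From now on $\mathcal O$ is regular. We first reduce the design to a problem in which the system enters only through $K$ and the spaces $G_i$. We then solve this problem and prove lower bounds.

### 4.1 Reduction to an algebraic problem

Let $\mathcal F$ be the set of all decreasing sequences $G=(G_0,G_1,\dots)$ of subspaces of $\mathbb R^{1\times m}$ with the dimensions found on $\mathcal O$. This is a compact flag manifold of dimension
$$\delta\le m(m-1)/2 .$$
By Lemma 1, $p\mapsto G(p)$ maps $\mathcal O$ smoothly into $\mathcal F$. For $G\in\mathcal F$, define the $n$-dimensional space
$$P^G=Y_{-1}\oplus\bigoplus_{i\ge0}G_i\,\mathrm dy_{K+i}.$$
We call $(A,C)$ *admissible* for a compact set $\mathcal G\subset\mathcal F$ if $\pi$ is injective on $P^G$ for all $G\in\mathcal G$. Admissibility persists under small perturbations of $(A,C)$.

A column $b\in\mathbb R[s]^m$ and a monic polynomial $\chi$ of degree $N$ define a pair, which we denote by $[b,\chi]$. Identify $\mathbb R^{1\times N}$ with $\mathbb R[s]/(\chi)$ through the basis $1,\dots,s^{N-1}$, let $A$ represent multiplication by $s$, and let $C^j=b^j$. Then
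$$\pi(a)=ab \bmod\chi .$$
The corresponding error dynamics are $\chi(\frac{\mathrm d}{\mathrm dt})\eta=0$, $e=b(\frac{\mathrm d}{\mathrm dt})\eta$.

The reduction uses the scaling familiar from high-gain design.

**Lemma 5.** *Let $(A,C)$ be admissible for $G(\mathcal S)$, and let $A_\varepsilon\to A$ as $\varepsilon\to0$. For all small $\varepsilon>0$ there is a singularity-free controller on $\mathcal S$ with error dynamics*
$$\big(\varepsilon^{-1}A_\varepsilon,\ \operatorname{diag}(\varepsilon^{k_j})\,C\big).\tag{7}$$
*If $(A,C)=[b,s^N]$, then every real monic polynomial $\chi$ of degree $N$ can be obtained as the characteristic polynomial.*

**Proof.** The map associated with (7) is $\pi_\varepsilon(\mathrm dy^j_\beta)=\varepsilon^{k_j-\beta}C^jA_\varepsilon^\beta$. Near a point of $\mathcal S$, choose a smooth basis of $P$ consisting of $\mathrm dy_{[K-1]}$ and of forms $\omega\in P\cap Y_i$ whose leading coefficients $\ell$ run through bases of the $G_i$. Locally uniformly in $p$,
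$$\varepsilon^{\beta-k_j}\pi_\varepsilon(\mathrm dy^j_\beta)\to\pi(\mathrm dy^j_\beta),\qquad \varepsilon^i\pi_\varepsilon(\omega)\to\pi(\ell\,\mathrm dy_{K+i}),$$
because the terms of $\omega$ in $Y_{i-1}$ receive positive powers of $\varepsilon$. By admissibility, the $n$ limits are independent for $p\in\mathcal S$. Compactness and Lemma 4 give the first claim.

For the second, let $A_\varepsilon$ represent multiplication by $s$ modulo $\varepsilon^N\chi(s/\varepsilon)$. This polynomial tends to $s^N$, so $A_\varepsilon\to A$. The characteristic polynomial of $\varepsilon^{-1}A_\varepsilon$ is $\chi$. $\square$

### 4.2 Controllers with few states

**Theorem 6.** *Let $\mathcal O$ be regular and $\mathcal S\subset\mathcal O$ compact. There is a singularity-free controller on $\mathcal S$ with $\delta\le m(m-1)/2$ states. The characteristic polynomial of its error dynamics can be any real monic polynomial of degree $n+\delta$.*

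**Proof.** Let $N=n+\delta$. By Lemma 5, it suffices to find $b$ in the $mN$-dimensional space $(\mathbb R[s]/(s^N))^m$ such that $[b,s^N]$ is admissible for $\mathcal F$.

For a row $a\ne0$, let $\operatorname{ord}a$ be the largest $q$ such that $s^q$ divides $a$. Since the $G_i$ decrease, $P^G$ is invariant under $a\mapsto(a-a(0))/s$. If $P^G$ contains an element of order $q$, it therefore contains elements of the orders $0,\dots,q-1$. Its elements divisible by $s^q$ then form a subspace of dimension at most $n-q$. In particular, $q<n$.

For $\operatorname{ord}a=q$, the map $b\mapsto ab\bmod s^N$ has as its image all multiples of $s^q$. Its kernel thus has codimension $N-q$.

Consider the triples $(G,a,b)$ in which $a\in P^G$ is a unit vector of order $q$ and $ab\equiv0\pmod{s^N}$. They form a semialgebraic set of dimension at most
$$\delta+(n-q-1)+mN-(N-q)=mN-1 .$$
The projections of these finitely many sets cannot cover the space of all $b$. Any $b$ outside them is admissible. $\square$

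For two inputs we have $\delta=1$, and the remaining state can often be removed.

**Theorem 7.** *Let $m=2$, let $\operatorname{rank}\partial_u\varphi_K=1$ on $\mathcal O$, and let $\mathcal S\subset\mathcal O$ be compact. A static law $u=\alpha(x,y^d_{[R]})$ which is singularity-free on $\mathcal S$ and has Hurwitz error dynamics exists in each of the following cases.*

*(a) $d$ is even and $K\ne(0,0)$.*

*(b) The lines $G_0(p)$, $p\in\mathcal S$, omit some direction.*

*(c) $d$ is even and $K=(0,0)$.*

*In (a) and (b), every real monic polynomial of degree $n$ can be assigned as the characteristic polynomial.*

**Proof.** Write $G_0=\operatorname{span}\{\ell\}$ with $\ell=(\ell_1,\ell_2)$. By Lemma 2, $P^G$ is spanned by
$$(s^\beta,0),\ \ \beta<k_1,\qquad (0,s^\beta),\ \ \beta<k_2,\qquad s^i(\ell_1s^{k_1},\ell_2s^{k_2}),\ \ i<d .$$
For (a) and (b) we construct an admissible pair $[b,s^n]$, with $n=\#K+d$, by induction on $K$. Lemma 5 then applies.

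For (a), by symmetry we may start from $K=(1,0)$. Take $b=(1+s^d,\,1)^T$. Modulo $s^{d+1}$, the images of the spanning vectors are
$$1+s^d\qquad\text{and}\qquad s^i(\ell_1s+\ell_2),\quad 0\le i<d .$$
The last $d$ polynomials are independent. They have a common real root if $\ell_1\ne0$, and degree less than $d$ if $\ell_1=0$. Since $d$ is even, $1+s^d$ has no real root, so it lies outside their span in both cases. The pair is admissible for $\mathcal F$.

For (b), start from $K=(0,0)$ and take a constant vector $b\ne0$ annihilated by the omitted line. For $G\in G(\mathcal S)$ we have $\ell b\ne0$, so the images $s^i\ell b$, $i<d$, are independent modulo $s^d$.

For the induction step, let $[b,s^n]$ be admissible for the multi-index $K$. After a small perturbation, $b^1(0)\ne0$. The space belonging to $K+(1,0)$ is spanned by $(1,0)$ and the rows $(sa_1,a_2)$ with $(a_1,a_2)\in P^G$. Take $\tilde b=(b^1,sb^2)^T$. Modulo $s^{n+1}$, the latter rows are mapped to $s\,ab$, and these images fill the multiples of $s$. The image $b^1$ of $(1,0)$ is not such a multiple. Hence $[\tilde b,s^{n+1}]$ is admissible. The step to $K+(0,1)$ is symmetric.

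For (c), we have $n=d$. Let $\chi$ be a monic Hurwitz polynomial of degree $d$ without real roots, and let $b=(1,s)^T$. Every $\ell_1+\ell_2s\ne0$ is invertible modulo $\chi$, so $[b,\chi]$ is admissible for $\mathcal F$. Apply Lemma 5 with $A_\varepsilon=A$. $\square$

The condition $K\ne(0,0)$ holds for every flat output $y=\varphi(x)$. In case (c), real eigenvalues can be impossible, see Example 2 in Appendix A.

There is a similar result for three inputs. We say that the system has a *single chain of length $d$* on $\mathcal O$ if $G_0=\dots=G_{d-1}$ are planes and $G_i=0$ for $i\ge d$.

**Theorem 8.** *Let $m=3$, let the system have a single chain of length $d\ge1$ on $\mathcal O$, and let $\mathcal S\subset\mathcal O$ be compact. For $d\equiv0,1,2,3\pmod4$, there is a singularity-free controller on $\mathcal S$ with Hurwitz error dynamics and with $0,1,2,2$ states, respectively.*

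The proof is given in Appendix B.

### 4.3 Lower bounds

We call $\mathcal S$ *omnidirectional* if there is a continuous family of subspaces $Q(G)$, $G\in\mathcal F$, such that for every $G$ some $p\in\mathcal S$ satisfies $G(p)=G$ and $P(p)=Q(G)$. This holds in particular if every flag occurs at a point of $\mathcal S$ where $P=P^G$. Appendix A contains examples.

The following argument adapts Stiefel's classical obstruction to nonsingular bilinear maps. For this method and for the properties of Stiefel–Whitney classes, see Milnor and Stasheff (1974, §4).

**Theorem 9.** *Let $\mathcal S$ be omnidirectional, and let a controller with $\nu$ states be singularity-free on $\mathcal S$.*

*(a) If $m=2$, $\operatorname{rank}\partial_u\varphi_K=1$ on $\mathcal O$ and $d$ is odd, then $\nu\ge1$.*

*(b) In the setting of Theorem 8, $\nu$ is at least the number stated there.*

**Proof.** The spaces $Q(G)$ form a vector bundle $Q$ over $\mathcal F$. It is filtered by the subbundles $Q\cap Y_i$, whose successive quotients are the tautological bundles $G_i$. In both cases, therefore,
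$$Q\cong\mathbb R^{\#K}\oplus G_0^{\oplus d},$$
where $G_0$ is the tautological hyperplane bundle over $\mathcal F=\mathbb{RP}^{m-1}$. Its total Stiefel–Whitney class is $(1+t)^{-1}$ in $H^*(\mathcal F;\mathbb Z_2)=\mathbb Z_2[t]/(t^m)$.

By Lemma 4, $\pi$ embeds $Q$ in the trivial bundle of rank $n+\nu$. A complement has rank $\nu$ and total class $(1+t)^d$. This class thus has no terms of degree greater than $\nu$. The coefficient of $t$ is nonzero for odd $d$. For $m=3$, the coefficient $\binom d2$ of $t^2$ is nonzero for $d\equiv2,3\pmod 4$. $\square$

Together with Theorems 6 and 7, this gives the exact number for two inputs.

**Corollary 10.** *Let $m=2$, let $\operatorname{rank}\partial_u\varphi_K=1$ on $\mathcal O$, and let $\mathcal S\subset\mathcal O$ be compact and omnidirectional. The minimal number of states of a singularity-free controller on $\mathcal S$ with Hurwitz error dynamics is $d\bmod 2$.*

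Finally, the general bound cannot be improved.

**Theorem 11.** *For every $m\ge2$ there are a system with a flat output $y=\varphi(x)$, a regular $\mathcal O$ and a compact $\mathcal S\subset\mathcal O$ such that every singularity-free controller on $\mathcal S$ has at least $m(m-1)/2$ states.*

**Proof.** Consider the Frenet equations
$$\dot y=u^1q_1,\qquad \dot q_i=u^{i+1}q_{i+1}-u^iq_{i-1},\quad i=1,\dots,m,$$
where the terms with $q_0$ and $q_{m+1}$ are omitted. The state consists of $y\in\mathbb R^m$ and $(q_1,\dots,q_m)\in SO(m)$, so $n=m^2-m(m-1)/2$.

For $u^1,\dots,u^{m-1}>0$, the frame is obtained from $y_1,\dots,y_{m-1}$ by Gram–Schmidt orthonormalization. Hence $y$ is a flat output on the set $\mathcal O$ where these vectors are independent. A fiber of $F_x$ is an open part of the affine space on which $y$ is fixed and $y_i\in\operatorname{span}\{q_1,\dots,q_i\}$ for $1\le i<m$. Therefore
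$$P=\operatorname{span}\{\mathrm dy,\ q_j^T\mathrm dy_i:\ 1\le i<j\le m\},$$
and $\mathcal O$ is regular. Let $\mathcal S$ be a compact set in which every frame occurs.

If $\nu<m(m-1)/2$, then $N<m^2$, so $\pi$ annihilates a nonzero form $\omega=\sum_{i=0}^{m-1}\ell_i\,\mathrm dy_i$ with rows $\ell_i$. Choose orthonormal vectors $q_m,q_{m-1},\dots,q_2$ successively such that $\ell_i^T\in\operatorname{span}\{q_{i+1},\dots,q_m\}$ for $i\ge1$. Complete them by $q_1$ to a positive frame. At a point of $\mathcal S$ with this frame we have $\omega\in P$, contradicting Lemma 4. $\square$

## 5. Application

For the planar VTOL aircraft, a static law as in Theorem 7 can be written in closed form. With the position $\zeta\in\mathbb C$ and a coupling constant $\mu$, the model reads
$$\ddot\zeta=(\mathrm iu^1+\mu u^2)\mathrm e^{\mathrm i\theta}-\mathrm i,\qquad\dot\theta=\omega,\qquad\dot\omega=u^2 .$$
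Put $\tau=\mathrm i\mathrm e^{\mathrm i\theta}$ and $a=u^1-\mu\omega^2$. The usual flat output $y=\zeta+\mu\tau$ satisfies $y_2=a\tau-\mathrm i$, and (2) is valid for $a>0$. We have $K=(2,2)$, $d=2$ and $G_0=\operatorname{span}\{(\cos\theta,\sin\theta)\}$. The decoupled laws with the orders $(4,2)$ and $(2,4)$ are singular at $\cos\theta=0$ and $\sin\theta=0$, respectively.

Instead, we prescribe the error dynamics
$$e_3+c_2e_2+c_1e_1+c_0e=0,\qquad c_2=\rho+\mathrm i\Omega,\tag{8}$$
with complex coefficients. Their real order is $6=n$. The quantities
$$w=y^d_3+c_2(y^d_2+\mathrm i)-c_1e_1-c_0e,\qquad W=\bar\tau w$$
depend only on the state and the reference. Since $y_3=(\dot a+\mathrm ia\omega)\tau$, equation (8) is equivalent to
$$a(\omega+\Omega)=\operatorname{Im}W,\qquad\dot a+\rho a=\operatorname{Re}W.\tag{9}$$
This leads to the static law
$$\begin{aligned}
a&=\frac{\operatorname{Im}W}{\omega+\Omega},\qquad u^1=a+\mu\omega^2,\\
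u^2&=\frac{\operatorname{Im}(\bar\tau\dot w)-\omega\operatorname{Re}W-(\omega+\Omega)(\operatorname{Re}W-\rho a)}{a},
\end{aligned}\tag{10}$$
where $\dot w=y^d_4+c_2y^d_3-c_1(a\tau-\mathrm i-y^d_2)-c_0e_1$.

Indeed, the first equation of (9) holds by the choice of $a$. Differentiating it along the closed loop and inserting $u^2$ gives $(\omega+\Omega)(\dot a+\rho a-\operatorname{Re}W)=0$, which is the second equation.

The law (10) is regular at every attitude. Apart from the singularity $a=0$ of (2) itself, it excludes only the angular velocity $\omega=-\Omega$. We may choose $|\Omega|$ larger than all angular velocities of the references. The polynomial $(s+1)^2(s+1+\mathrm i\Omega)$ then gives stable dynamics (8), and the same law tracks hovering and loopings.

## 6. Conclusion

Under a constant rank assumption, the number of integrators needed for singularity-free linear error dynamics on a compact set of references is bounded in terms of the number of inputs alone. For two inputs and omnidirectional sets, it is the parity of the number of prolongations. The general construction gives no estimate of the admissible initial errors, which may become small with $\varepsilon$. Such estimates remain open, as does the exact number of states for general flags.

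## References

Delaleau, E. and Rudolph, J. (1998). Control of flat systems by quasi-static feedback of generalized states. *Int. J. Control*, 71(5), 745–765.

Di Benedetto, M.D., Grizzle, J.W., and Moog, C.H. (1989). Rank invariants of nonlinear systems. *SIAM J. Control Optim.*, 27(3), 658–672.

Fliess, M., Lévine, J., Martin, P., and Rouchon, P. (1995). Flatness and defect of non-linear systems: introductory theory and examples. *Int. J. Control*, 61(6), 1327–1361.

Fliess, M., Lévine, J., Martin, P., and Rouchon, P. (1999). A Lie-Bäcklund approach to equivalence and flatness of nonlinear systems. *IEEE Trans. Automat. Control*, 44(5), 922–937.

Gstöttner, C., Kolar, B., and Schöberl, M. (2019). On the linearization of flat two-input systems by prolongations and applications to control design. arXiv:1910.07215.

Gstöttner, C., Kolar, B., and Schöberl, M. (2024). Tracking control for $(x,u)$-flat systems by quasi-static feedback of classical states. *SIGMA*, 20, 071.

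Hartl, G. (2026). *Structural Properties and Control of Flat Systems: Quasi-Static Feedback Linearization and Triangular Forms*. Dissertation, JKU Linz. arXiv:2612.43368.

Hartl, G., Gstöttner, C., Kolar, B., and Schöberl, M. (2023). Exact linearization of minimally underactuated configuration flat Lagrangian control systems by quasi-static feedback of classical states. arXiv:2310.13371.

Hartl, G., Gstöttner, C., and Schöberl, M. (2026). On the linearization of flat multi-input systems via prolongations. arXiv:2602.17562.

Kaminski, Y.J., Lévine, J., and Ollivier, F. (2017). Intrinsic and apparent singularities in flat differential systems. arXiv:1701.00670.

Kolar, B., Rams, H., and Schlacher, K. (2017). Time-optimal flatness based control of a gantry crane. *Control Engineering Practice*, 60, 18–27.

Martin, P., Rouchon, P., and Rudolph, J. (2004). Invariant tracking. *ESAIM: COCV*, 10, 1–13.

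Milnor, J.W. and Stasheff, J.D. (1974). *Characteristic Classes*. Princeton University Press.

Rouchon, P., Fliess, M., Lévine, J., and Martin, P. (1993). Flatness, motion planning and trailer systems. In *Proc. 32nd IEEE CDC*.

Sreenath, K., Lee, T., and Kumar, V. (2013). Geometric control and differential flatness of a quadrotor UAV with a cable-suspended load. In *Proc. 52nd IEEE CDC*.

## Appendix A. Examples

**Example 1.** For $u^1>0$, consider
$$\dot y=u^1(\cos\theta^1,\sin\theta^1)^T,\qquad\dot\theta^i=u^1\theta^{i+1}\ \ (i<d),\qquad\dot\theta^d=u^2 .$$
For $d=1$ this is the unicycle. For $d\ge2$ it is the car with $d-2$ trailers, written in terms of the path of the last axle, see Rouchon et al. (1993). The output $y$ is flat, with $K=(1,1)$ and $n=d+2$.

On a straight run at unit speed, $\mathrm d\theta^i=\ell\,\mathrm dy_i$ with $\ell=(-\sin\theta^1,\cos\theta^1)$, so $P=P^G$. Hence a set containing such runs in all directions is omnidirectional.

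The values of $y_{[R]}$ along a uniformly traversed circle also form an omnidirectional set. Indeed, the rotations about its center are symmetries which transport $P$ and $G_0$ along the circle. A half turn acts on covectors as $-I$ and fixes every subspace, so $P$ is a continuous function of the line $G_0$.

By Corollary 10, a singularity-free static law exists for these sets exactly when $d$ is even. For the car, this means an even number of trailers.

The coupling of the errors is essential. Suppose $e^1$ and $e^2$ obey separate equations of orders $\kappa_1$ and $\kappa_2$, with $N=\kappa_1+\kappa_2$. On straight runs along the two axes, $P$ contains $\mathrm dy^1,\dots,\mathrm dy^1_d$ or $\mathrm dy^2,\dots,\mathrm dy^2_d$. Lemma 4 gives $\kappa_1,\kappa_2\ge d+1$, that is, $\nu\ge d$. Decoupled error dynamics thus need all $d$ integrators, whereas coupled ones need at most one.

**Example 2.** The system $\dot\theta=u^1$, $\dot h=u^2$ has the $(x,u)$-flat output
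$$y=(h+\mathrm iu^2/u^1)\mathrm e^{\mathrm i\theta}\in\mathbb C\cong\mathbb R^2 .$$
Where $y_1,y_2$ are independent over $\mathbb R$, a parameterization is given by $\mathrm e^{\mathrm i\theta}=-\mathrm iy_1/|y_1|$ and $h=\operatorname{Re}(y\mathrm e^{-\mathrm i\theta})$. Thus $K=(0,0)$, $d=2$ and $P=\operatorname{span}\{\ell\,\mathrm dy,\ \ell\,\mathrm dy_1\}$ with $\ell=(\cos\theta,\sin\theta)$.

Let $N=2$ and let $v$ be a real eigenvector of $A$. For some $\theta$ we have $\ell Cv=0$. Then $\ell C$ and $\ell CA$ both annihilate $v$, so they are dependent. If all angles occur in $\mathcal S$, the error dynamics of a singularity-free static law therefore have no real eigenvalue.

**Example 3.** If the rotation about the thrust axis is disregarded, a quadrotor is described by $\ddot y=u^1\tau-\gamma$. Here $\gamma$ is a constant gravity vector, and the tangential acceleration of $\tau\in S^2$ is controlled. For $u^1>0$, the state is a function of $y,\dots,y_3$, with $n=10$, $K=(2,2,2)$ and $G_0=\tau^\perp$. By Lemma 1 and (3), there is a single chain of length two.

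At points with $y_3=0$ we have $P=P^G$. If $\mathcal S$ contains such points for all $\tau$, then by Theorem 9 neither of the $\#R-n=2$ integrators can be removed.

Now attach a load by a cable of length $L$ and direction $\sigma\in S^2$, and let $y$ be the position of the load, as in Sreenath et al. (2013). With the mass ratio $\mu$ and the specific tension $\lambda$,
$$\ddot y=\lambda\sigma-\gamma,\qquad\ddot y+L\ddot\sigma=u^1\tau-\mu\lambda\sigma-\gamma .$$
Hence $(1+\mu)\lambda=u^1\tau^T\sigma+L|\dot\sigma|^2$. Consider the domain where $\lambda>0$, $u^1>0$ and $\tau^T\sigma\ne0$. There the state is a function of $y,\dots,y_5$, with $n=14$, $K=(2,2,2)$ and $G_0=\sigma^\perp$. Lemma 1 and (3) now give a single chain of length four. By Theorem 8, the loaded quadrotor admits a singularity-free static law with Hurwitz error dynamics on every compact subset of this domain.

## Appendix B. Proof of Theorem 8

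Since $\mathcal F=\mathbb{RP}^2$, two states always suffice by Theorem 6. It remains to treat $d=4j$ and $d=4j+1$. Write $G_0=\{\ell:\ell\tau=0\}$ with $\tau=(\tau_1,\tau_2,\tau_3)^T\ne0$.

A polynomial $3\times3$ matrix $H$ with $\det H\ne0$ defines a pair $(A,C)$ of order $\deg\det H$ as follows. The map $\pi$ is the quotient map of $\mathbb R[s]^{1\times3}$ by the row module of $H$, the matrix $A$ represents multiplication by $s$, and $C^k=\pi(\mathrm dy^k)$. The eigenvalues of $A$ are the roots of $\det H$. The pair is admissible for $\mathcal F$ exactly when the row module meets every $P^G$ only in zero.

First let $K=0$ and $d=4$, so that $P^G=\{a:\deg a\le3,\ a\tau=0\}$. Take
$$H(s)=\begin{pmatrix}1&s&s^2\\-s^2&s^3&1\\-s^3&-1&s\end{pmatrix},\qquad\det H=(s^4+1)^2 .$$
The leading coefficient vectors of the rows $H^1,H^2,H^3$ are independent. The elements of the row module of degree at most three are therefore the real linear combinations of $H^1,sH^1,H^2,H^3$. The coefficient matrix of $H^1\tau,sH^1\tau,H^2\tau,H^3\tau$ has the determinant
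$$\det\begin{pmatrix}\tau_1&\tau_2&\tau_3&0\\0&\tau_1&\tau_2&\tau_3\\\tau_3&0&-\tau_1&\tau_2\\-\tau_2&\tau_3&0&-\tau_1\end{pmatrix}=(\tau_1^2+\tau_3^2)^2+\tau_2^4>0 .$$
No nonzero combination annihilates $\tau$, so the pair is admissible.

Next let $K=0$ and $d=4j$, and take $H(s^j)$. An element of its row module has the form $a=\sum_{r=0}^{j-1}s^ra_r(s^j)$, with each $a_r$ in the row module of $H$. If $\deg a<4j$ and $a\tau=0$, then $\deg a_r\le3$ and $a_r\tau=0$ for all $r$. Hence $a=0$. For $K=0$, the substitution $s\mapsto s+2$ preserves $P^G$, so $H((s+2)^j)$ is admissible too. Its determinant is Hurwitz. For $j=0$ we use the identity matrix in its place.

For general $K$ and $d=4j$, take
$$H\big((s+2)^j\big)\operatorname{diag}(s^{k_1},s^{k_2},s^{k_3}).$$
A row $a\operatorname{diag}(s^{k_1},s^{k_2},s^{k_3})$ lies in $P^G$ exactly when $a$ lies in the corresponding space for $K=0$. We thus obtain an admissible pair of order $8j+\#K=n$, whose eigenvalues are zero or have negative real part. Subtracting a small positive multiple of the identity makes $A$ Hurwitz and preserves admissibility. Lemma 5 with $A_\varepsilon=A$ yields a static law.

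Finally, let $d=4j+1$. The space $P^G$ belonging to $(K,d)$ is contained in the one belonging to $(K+1,d-1)$, which has dimension $n+1$. The Hurwitz pair just constructed for the latter is admissible for the former, and Lemma 5 yields a controller with one state. $\square$
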